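\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage{hyperref}
\title{The sharp Rademacher bound for maxima of Gaussian averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Abs}[1]{\left|#1\right|}
\newcommand{\Set}[1]{\left\{#1\right\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}

\begin{document}

\maketitle
\begin{abstract}
Let $G(T)$ and $R(T)$ be the Gaussian and Rademacher widths of a finite set $T\subset[0,1]^n$. We prove
\begin{equation*}
G(T)\leq
\begin{cases}
\sqrt{2R(T)\log|T|}, & R(T)\leq\frac12\log|T|,\\[2pt]
R(T)+\frac12\log|T|, & R(T)\geq\frac12\log|T|.
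\end{cases}
\end{equation*}
For every positive value of the ratio $R(T)/\log|T|$, the bound is attained asymptotically as $|T|\to\infty$. As a consequence, the expected largest absolute value of $p$ arbitrarily correlated Rademacher averages of length $n$, with coefficients in $[-1,1]$, is at least its Gaussian counterpart minus $\log(2p)/n$. The coefficient of $\log(2p)/n$ cannot be reduced.
\end{abstract}

\section{Introduction}
Let $\epsilon=(\epsilon_1,\ldots,\epsilon_n)$ be a vector of independent Rademacher variables and $g=(g_1,\ldots,g_n)$ a standard Gaussian vector. The two widths of a nonempty bounded set $T\subset\Rb^n$ are
\begin{equation*}
R(T)=\Eb\sup_{t\in T}\ip{t,\epsilon},\qquad G(T)=\Eb\sup_{t\in T}\ip{t,g}.
\end{equation*}
Jensen's inequality gives $R(T)\leq\sqrt{\pi/2}\,G(T)$. Lower bounds on Rademacher averages call for an estimate in the other direction, because $G(T)$ can be bounded below by the Sudakov--Fernique inequality, which fails for random signs \citep{LT}. Suppose that $T$ is finite and has $\ell_\infty$-diameter at most $D$. Talagrand's chaining bound for Bernoulli processes \citep[Ch.~5]{Tal14} implies
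\begin{equation}\label{eq:chaining}
G(T)\leq C\Set{R(T)+\sqrt{R(T)\,D\log|T|}}
\end{equation}
with an unspecified universal constant $C$. Comparisons with leading constant one were obtained by \citet{Tal02} and refined by \citet{Sharma}, who proved
\begin{equation}\label{eq:sharma}
|G(T)-R(T)|\leq C\max\Set{\max_{t\in T}\|t\|_4(\log|T|)^{3/4},\ \max_{t\in T}\|t\|_\infty\log|T|}.
\end{equation}
For $T\subset[0,1]^n$ of fixed cardinality, the right-hand side of \eqref{eq:sharma} can grow like $n^{1/4}$. The recent high-dimensional central limit theorems for arbitrary covariance \citep{CCKK,LM} suggest that the additive error should be of order $D\log|T|$. They concern distribution functions and do not identify sharp constants. The Bernoulli theorem \citep{BL,LZ} likewise describes $R(T)$ only up to a universal factor.

Sharp constants are available for special sets. For a single sum, \citet{KST} proved
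\begin{equation}\label{eq:kst}
\Abs{\Eb|\ip{t,\epsilon}|-\Eb|\ip{t,g}|}\leq\left(1-\sqrt{2/\pi}\right)\|t\|_\infty .
\end{equation}
For $p$ independent sums with equal weights, \citet{Chang} found optimal constants in a lower bound that holds for every sample size and every $p$. Part of that proof compares the maximum with a Gaussian one through a binomial tail estimate, a step that relies on independence.

Independent sums also show what can be hoped for in general. Let $T$ consist of the indicators of $p$ disjoint blocks of length $k$. If $p$ is much larger than $2^k$, some block very likely carries only plus signs. Then $R(T)\approx k$, whereas $G(T)\approx\sqrt{2k\log p}$. The difference is largest, for given $p$, when $k=\frac12\log p$, and it is then about $\frac12\log p$. We show that no set does worse than this example (Theorem~\ref{thm:main}). The resulting bound is the exact form of \eqref{eq:chaining}: it holds for every finite set, and it is asymptotically attained along its whole range (Theorem~\ref{thm:sharp}).

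\section{Main results}
For $r,\ell\geq0$, put
\begin{equation*}
\Psi(r,\ell)=\inf_{0<\theta\leq1}\left(\frac r\theta+\frac{\theta\ell}2\right)=
\begin{cases}
\sqrt{2r\ell}, & r\leq\ell/2,\\
r+\ell/2, & r\geq\ell/2.
\end{cases}
\end{equation*}

\begin{theorem}\label{thm:main}
For every $n\geq1$ and every nonempty finite $T\subset\Rb^n$ of $\ell_\infty$-diameter at most $D$,
\begin{equation}\label{eq:main}
G(T)\leq\Psi\big(R(T),\,D\log|T|\big).
\end{equation}
In particular, $G(T)\leq R(T)+\frac12D\log|T|$.
\end{theorem}

Theorem~\ref{thm:main} makes no assumption on the variances or correlations of the sums $\ip{t,\epsilon}$, and the dimension $n$ does not appear in it. The next theorem shows that $\Psi$ is the smallest continuous function, homogeneous of degree one, for which \eqref{eq:main} holds.

\begin{theorem}\label{thm:sharp}
For every $r>0$ there are sets $T_k\subset\{0,1\}^{n_k}$ with $|T_k|\to\infty$ such that
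\begin{equation*}
\frac{R(T_k)}{\log|T_k|}\to r\qquad\mbox{and}\qquad\frac{G(T_k)}{\log|T_k|}\to\Psi(r,1).
\end{equation*}
\end{theorem}

We derive Theorem~\ref{thm:main} from a stronger inequality. It replaces the Gaussian maximum by a soft maximum and allows arbitrary weights and shifts.

\begin{theorem}\label{thm:soft}
Let $T\subset\Rb^n$ be a nonempty finite set of $\ell_\infty$-diameter at most $D$, where $D>0$. For every probability vector $(\pi_t)_{t\in T}$, all real numbers $(x_t)_{t\in T}$ and every $0<\theta\leq1$,
\begin{equation}\label{eq:soft}
\frac{\theta^2D}{2}\,\Eb\log\sum_{t\in T}\pi_t\exp\Set{\frac{2\,(x_t+\theta\ip{t,g})}{\theta^2D}}\leq\Eb\max_{t\in T}\big(x_t+\ip{t,\epsilon}\big).
\end{equation}
\end{theorem}

We record three consequences. The first is stated in the normalization of \citet{Chang}, now with arbitrary dependence between the $p$ averages.

\begin{proposition}\label{prop:matrix}
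For all $n,p\geq1$ and all $a_{ij}\in[-1,1]$,
\begin{equation*}
\Eb\max_{1\leq j\leq p}\Abs{\frac1n\sum_{i=1}^na_{ij}\epsilon_i}\geq\Eb\max_{1\leq j\leq p}\Abs{\frac1n\sum_{i=1}^na_{ij}g_i}-\frac{\log(2p)}n .
\end{equation*}
The statement becomes false if the last term is multiplied by a constant $c<1$.
\end{proposition}

The second is the Sudakov minoration for Bernoulli processes of \citet{Tal93}, with an explicit constant. Write $\gamma_N=\Eb\max_{j\leq N}g_j$, so that $\gamma_N^2\leq2\log N$ and $\gamma_N^2\sim2\log N$.

\begin{proposition}\label{prop:sudakov}
Suppose that $T\subset\Rb^n$ has $N\geq2$ points, pairwise Euclidean distances at least $a>0$, and $\ell_\infty$-diameter at most $D$. Then
\begin{equation*}
R(T)\geq\frac{\gamma_N^2}{4\log N}\min\Set{a\sqrt{\log N},\frac{a^2}D}.
\end{equation*}
The prefactor tends to $1/2$ as $N\to\infty$, and no valid prefactor has a larger limit.
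\end{proposition}

The third replaces $\log|T|$ by a mutual information, and so applies to infinite sets. See \citet{LZ} and the references there for the information-theoretic approach to widths.

\begin{proposition}\label{prop:info}
Let $T\subset\Rb^n$ have $\ell_\infty$-diameter at most $D$. If $X$ is a $T$-valued random vector whose mutual information $I(X;g)$ with $g$ is finite, then $\Eb\ip{X,g}\leq\Psi\big(R(T),D\,I(X;g)\big)$.
\end{proposition}

All of these results bound a Gaussian quantity by a Rademacher one. We do not determine the best additive bound for $R(T)-G(T)$.

\section{Proofs}
We replace the Gaussian coordinates by signs one at a time inside a soft maximum. This is Lindeberg's method; for its use with soft maxima, and for a related interpolation, see \citet{Chatterjee} and \citet{Tal02}. A plain replacement loses a little at every step. To avoid the loss, we let each point of $T$ bet a fraction $m$ of its weight on the new sign, as in \citet{Kelly}, so that the weight is multiplied by $1+\epsilon_im$. The total weight is a martingale, and hence the bets cost nothing at the end. The work is to show that suitable bets make up for the whole loss.

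Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and
\begin{equation*}
\tau=\log2,\qquad \mathcal I(v)=[1-2^{1-v},\,2^v-1]\subset[-1,1]\quad(0\leq v\leq1).
\end{equation*}
Thus $m\in\mathcal I(v)$ means that $1+m\leq2^v$ and $1-m\leq2^{1-v}$.

\begin{proposition}\label{prop:step}
Let $s\in[1/2,1]$ and $v\in[0,1]^N$. Let $Y$ be a Gaussian vector in $\Rb^N$ with arbitrary mean and covariance, independent of $g_1$ and $\epsilon_1$. There are deterministic numbers $m_j\in\mathcal I(v_j)$ such that
\begin{equation}\label{eq:step}
\Eb\log\sum_{j=1}^N(1+\epsilon_1m_j)\,e^{Y_j+2\epsilon_1v_j/s}\geq\Eb\log\sum_{j=1}^Ne^{Y_j+2g_1v_j/\sqrt s}.
\end{equation}
\end{proposition}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:soft}}
We first prove \eqref{eq:soft} from Proposition~\ref{prop:step}. Translating $T$ changes neither side. After translating and scaling, we may assume that $D=1$ and $T=\{t_1,\ldots,t_N\}\subset[0,1]^n$. Take $g$ and $\epsilon$ independent and put $s=\theta^2$.

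Suppose first that $s\geq1/2$. We define weights $W_{ij}\geq0$, depending only on $\epsilon_1,\ldots,\epsilon_i$, starting from $W_{0j}=\pi_j$. Given $\epsilon_1,\ldots,\epsilon_{i-1}$, apply Proposition~\ref{prop:step} to the indices $j$ with $W_{i-1,j}>0$, taking $v_j=t_{ji}$ and
\begin{equation*}
Y_j=\log W_{i-1,j}+\frac2s\Big(x_j+\sum_{l<i}t_{jl}\epsilon_l+\sqrt s\sum_{l>i}t_{jl}g_l\Big).
\end{equation*}
Set $W_{ij}=W_{i-1,j}(1+\epsilon_im_j)$ for these indices and $W_{ij}=0$ for the others. Some weight remains positive, because the left-hand side of \eqref{eq:step} is finite. By \eqref{eq:step}, the numbers
\begin{equation*}
F_i=\Eb\log\sum_{j=1}^NW_{ij}\exp\Set{\frac2s\Big(x_j+\sum_{l\leq i}t_{jl}\epsilon_l+\sqrt s\sum_{l>i}t_{jl}g_l\Big)}
\end{equation*}
satisfy $F_0\leq F_1\leq\cdots\leq F_n$. Since $\Eb\sum_jW_{nj}=1$, Jensen's inequality gives
\begin{equation*}
F_0\leq F_n\leq\frac2s\,\Eb\max_j\big(x_j+\ip{t_j,\epsilon}\big)+\Eb\log\sum_jW_{nj}\leq\frac2s\,\Eb\max_j\big(x_j+\ip{t_j,\epsilon}\big).
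\end{equation*}
This is \eqref{eq:soft}.

If $s<1/2$, let $k=\lfloor1/s\rfloor$, so that $ks\in[1/2,1]$. Apply the case just proved to the vectors $(t_j,\ldots,t_j)\in[0,1]^{kn}$, with shifts $kx_j$ and parameter $\sqrt k\,\theta$. The left-hand side is $k$ times that of \eqref{eq:soft}. By subadditivity of the maximum, the right-hand side is at most $k$ times that of \eqref{eq:soft}. This proves Theorem~\ref{thm:soft}.

Theorem~\ref{thm:main} is trivial for $D=0$. Otherwise take $\pi$ uniform and $x=0$ in \eqref{eq:soft}, and keep only the largest term of the sum. This gives
\begin{equation}\label{eq:theta}
\theta\,G(T)-\frac{\theta^2}2D\log|T|\leq R(T),\qquad0<\theta\leq1,
\end{equation}
which is \eqref{eq:main}.\qed

\subsection{Proof of Proposition~\ref{prop:step}}
The proof rests on an inequality for one log-concave function. Put
\begin{equation*}
k(x)=\Pb(2g_1>x)-\Pb(2\epsilon_1>x),\qquad\xi(\alpha)=e^{2\alpha}-1-2\alpha\geq0.
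\end{equation*}
For a positive log-concave function $q$ on $\Rb$, write $\check q(x)=q(-x)$ and
\begin{gather*}
\alpha(q)=\frac12\log\frac{q(2)}{q(0)},\qquad\Lambda(q)=\int_0^\infty k(x)\{q(x)-q(0)\}\,dx,\\
\mathcal C(v,q)=v\Lambda(q)+0.05\,s\{q(2)-q(0)\}-0.3\,(1-s)\,q(0)\,\xi(\alpha(q)).
\end{gather*}

\begin{lemma}\label{lem:cell}
Let $s\in[1/2,1]$ and $v\in[0,1]$. Let $q$ be positive, differentiable and log-concave on $\Rb$, and suppose that
\begin{gather}
\frac{v-1}s\leq(\log q)'(x)\leq\frac vs\quad\mbox{for all }x,\label{eq:slope}\\
(\log q)'(2+s\tau)\leq\frac\tau2\qquad\mbox{and}\qquad(\log\check q)'(2+s\tau)\leq\frac\tau2.\label{eq:flat}
\end{gather}
Then there is $m\in\mathcal I(v)$ with $|m|<1$ such that
\begin{equation}\label{eq:cell}
\mathcal C(v,q)+\mathcal C(1-v,\check q)\leq\frac12\big\{q(2)\log(1+m)+q(-2)\log(1-m)\big\}.
\end{equation}
\end{lemma}

We prove the lemma in Section~\ref{sec:cell}. Condition \eqref{eq:flat} can fail for the functions to which we want to apply it. We shall show that it holds in a worst counterexample to the proposition.

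Write $Y=y+Y^\circ$, where $Y^\circ$ is centered. We fix $Y^\circ$, $v$ and $s$, and let the mean $y$ vary. Define
\begin{equation*}
Z(x)=\sum_je^{Y_j+xv_j/s},\quad w_j(x)=\frac{e^{Y_j+xv_j/s}}{Z(x)},\quad K(x)=\Eb\log Z(x),\quad q_j(x)=\Eb w_j(x).
\end{equation*}
The function $K$ is convex and Lipschitz, and
\begin{equation}\label{eq:sum}
\sum_jq_j=1,\qquad sK'=\sum_jv_jq_j .
\end{equation}
Represent $Y^\circ$ as a linear image of a standard Gaussian vector $z$. Then $w_j$ is jointly log-concave in $(z,x)$. Marginals of log-concave functions are log-concave \citep{Prekopa}, so $q_j$ is log-concave. Moreover, $sq_j'=\Eb[w_j(v_j-\sum_lw_lv_l)]$. Hence $q_j$ satisfies \eqref{eq:slope} with $v=v_j$. Since $v_j-\sum_lw_lv_l\leq v_j(1-w_j)<1$, we also have the strict inequality
\begin{equation}\label{eq:strict}
s(\log q_j)'<1.
\end{equation}

Let $U_\pm(m)=\sum_j(1\pm m_j)e^{Y_j\pm2v_j/s}$ and
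\begin{equation*}
\Delta(y)=\max_{m\in\prod_j\mathcal I(v_j)}\frac12\Eb\big[\log U_+(m)+\log U_-(m)\big]-\Eb K(2\sqrt s\,g_1).
\end{equation*}
The maximum is attained, since the objective is upper semicontinuous by Fatou's lemma, and it is finite, since $m=0$ is allowed. We must prove that $\Delta\geq0$. The function $\Delta$ is Lipschitz and does not change when a constant is added to all coordinates of $y$. It is also unchanged when $v$ is replaced by $1-v$, as one sees on replacing $m$ by $-m$. This substitution turns $q_j$ into $\check q_j$.

We use induction on $N$. For $N=1$, take $m=0$. Let $N\geq2$, and suppose for a contradiction that $\inf\Delta<0$.

\paragraph{Step 1. The infimum is attained.}
Take a minimizing sequence with $\max_jy_j=0$. Along a subsequence, a fixed coordinate $y_l$ equals zero and $y$ converges in $[-\infty,0]^N$. Suppose that $y_j\to-\infty$ for some $j$. Deleting the index $j$ can only decrease $U_\pm$. By dominated convergence, it changes $\Eb K(2\sqrt s\,g_1)$ by $o(1)$. The induction hypothesis then gives $\liminf\Delta\geq0$ along the subsequence, which is impossible. Hence the limit is finite and is a minimizer. From now on $y$ denotes this minimizer.

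\paragraph{Step 2. Every $q_j$ satisfies \eqref{eq:flat}.}
Fix $j$ and $h>0$, and put $x_*=2+s\tau$. Let $m'$ be optimal for the mean $y-he_j$, and let $U'_\pm$ be the corresponding sums. We restore the missing weight of $j$ and bet it as heavily as possible on the plus sign. That is, we set
\begin{equation*}
m_j=e^{-h}m_j'+(1-e^{-h})(2^{v_j}-1)\in\mathcal I(v_j),\qquad m_l=m'_l\quad(l\neq j).
\end{equation*}
The sums $U_\pm=U_\pm(m)$ for the mean $y$ satisfy
\begin{equation*}
U_-\geq U_-',\qquad U_+-U_+'=(1-e^{-h})e^{Y_j+x_*v_j/s},\qquad U_+\leq Z(x_*),
\end{equation*}
where the last bound uses $1+m_l\leq2^{v_l}$ for every $l$. Therefore
\begin{equation*}
\log U_+-\log U_+'\geq\frac{U_+-U'_+}{U_+}\geq(1-e^{-h})w_j(x_*).
\end{equation*}
On the other hand, $\Eb K(2\sqrt s\,g_1)$ is convex in $y$, with $j$th partial derivative $\Eb q_j(2\sqrt s\,g_1)$. Since $y$ is a minimizer,
\begin{equation*}
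0\geq\Delta(y)-\Delta(y-he_j)\geq\frac{1-e^{-h}}2q_j(x_*)-h\,\Eb q_j(2\sqrt s\,g_1).
\end{equation*}
Dividing by $h$ and letting $h\to0$ gives $q_j(x_*)\leq2\Eb q_j(2\sqrt s\,g_1)$.

Let $\lambda=(\log q_j)'(x_*)$. Log-concavity gives $q_j(x)\leq q_j(x_*)e^{\lambda(x-x_*)}$ for all $x$. It follows that $1\leq2\exp(2s\lambda^2-\lambda x_*)$, or equivalently,
\begin{equation*}
(2\lambda-\tau)(s\lambda-1)\geq0.
\end{equation*}
By \eqref{eq:strict}, $\lambda\leq\tau/2$. The same argument with $1-v$ in place of $v$ gives the bound for $\check q_j$.

\paragraph{Step 3. The bets cover the loss.}
The function $k$ is odd almost everywhere. By \eqref{eq:sum},
\begin{align}
s\big\{\Eb K(2g_1)-\Eb K(2\epsilon_1)\big\}&=s\int_0^\infty k(x)\big[\{K'(x)-K'(0)\}+\{K'(0)-K'(-x)\}\big]dx\notag\\
&=\sum_j\big\{v_j\Lambda(q_j)+(1-v_j)\Lambda(\check q_j)\big\}.\label{eq:loss}
\end{align}
The definition of $w_j$ and the joint convexity of $(a,b)\mapsto a\log(a/b)$ give
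\begin{align}
K(2)+K(-2)-2K(0)&=\sum_\pm\sum_j\Eb\left[w_j(0)\log\frac{w_j(0)}{w_j(\pm2)}\right]\notag\\
&\geq\sum_\pm\sum_jq_j(0)\log\frac{q_j(0)}{q_j(\pm2)}\notag\\
&=\sum_jq_j(0)\big\{\xi(\alpha(q_j))+\xi(\alpha(\check q_j))\big\}.\label{eq:kl}
\end{align}
The last equality uses $\sum_j\{q_j(\pm2)-q_j(0)\}=0$. Lemma~\ref{lem:convex}, applied to $x\mapsto K(2x)$, yields
\begin{multline*}
\Eb K(2\sqrt s\,g_1)-\Eb K(2\epsilon_1)\\
\leq s\big\{\Eb K(2g_1)-\Eb K(2\epsilon_1)\big\}-0.3(1-s)\big\{K(2)+K(-2)-2K(0)\big\}.
\end{multline*}
We insert \eqref{eq:loss} and \eqref{eq:kl}. The middle terms in the definition of $\mathcal C$ sum to zero over $j$, so
\begin{equation}\label{eq:cost}
\Eb K(2\sqrt s\,g_1)-\Eb K(2\epsilon_1)\leq\sum_j\big\{\mathcal C(v_j,q_j)+\mathcal C(1-v_j,\check q_j)\big\}.
\end{equation}

By Step 2, Lemma~\ref{lem:cell} applies to every $q_j$ and provides $m_j\in\mathcal I(v_j)$. Concavity of the logarithm gives $\log U_\pm(m)\geq\log Z(\pm2)+\sum_jw_j(\pm2)\log(1\pm m_j)$. Taking expectations and using \eqref{eq:cell} and \eqref{eq:cost}, we obtain $\Delta(y)\geq0$. This contradiction proves the proposition.\qed

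\subsection{Proof of Lemma~\ref{lem:cell}}\label{sec:cell}
Normalize $q(0)=1$. Log-concavity gives $\alpha(q)+\alpha(\check q)\leq0$. The statement is symmetric under $(v,q,m)\mapsto(1-v,\check q,-m)$, so we may assume that $\alpha(\check q)\leq0$. Write $\alpha=\alpha(q)$ and $\beta=-\alpha(\check q)\geq0$. By \eqref{eq:slope},
\begin{equation}\label{eq:range}
q(2)=e^{2\alpha},\qquad q(-2)=e^{-2\beta},\qquad\alpha\leq\beta\leq v/s\leq2.
\end{equation}

By log-concavity, $q(x)\geq e^{\alpha x}$ on $[0,2]$ and $q(x)\leq e^{\alpha x}$ on $[2,\infty)$. The kernel $k$ is negative on $(0,2)$ and positive on $(2,\infty)$. With the function $\psi$ of Lemma~\ref{lem:psi}, this and the same argument for $\check q$ give
\begin{equation}\label{eq:chord}
\Lambda(q)\leq\alpha^2\psi(\alpha),\qquad\Lambda(\check q)\leq\beta^2\psi(-\beta)\leq0.4\beta^2e^{-\beta}\leq0.4b^2,\qquad b:=1-e^{-\beta}.
\end{equation}
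Also $\xi(-\beta)=b^2-2b-2\log(1-b)\geq2b^2$. Since $1-v\leq1-s\beta=s(1-\beta)+(1-s)$,
\begin{equation*}
\mathcal C(1-v,\check q)\leq se^{-\beta}\big\{0.4\beta^2(1-\beta)-0.1\sinh\beta\big\}+(1-s)\big\{0.4b^2-0.6b^2\big\}.
\end{equation*}
As $\beta(1-\beta)\leq1/4$ and $\sinh\beta\geq\beta$, we conclude that
\begin{equation}\label{eq:negative}
\mathcal C(1-v,\check q)\leq0.
\end{equation}

We parametrize nonnegative bets by $m=e^u-1$ with $0\leq u<\tau$. Then $m\in\mathcal I(v)$ if and only if $u\leq\tau v$. The right-hand side of \eqref{eq:cell} equals
\begin{equation*}
J(u)=\frac12\big\{e^{2\alpha}u+e^{-2\beta}\log(2-e^u)\big\}.
\end{equation*}
This function is concave and vanishes at zero, so
\begin{equation}\label{eq:scale}
J(cu)\geq cJ(u),\qquad0\leq c\leq1.
\end{equation}

\paragraph{Case 1. $\alpha\leq0$.}
The argument for \eqref{eq:negative} applies to $(v,q)$ as well and gives $\mathcal C(v,q)\leq0$. Take $m=0$.

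\paragraph{Case 2. $0<\alpha\leq0.4$.}
Put $a=e^\alpha-1$, $H=(a+b)^2$ and $\delta=1-e^{\alpha-\beta}=b-a+ab\geq0$. Then
\begin{equation*}
e^{2\alpha}+e^{-2\beta}-2=H-2\delta,\qquad\xi(\alpha)+\xi(-\beta)\geq\max\{H,\,2\alpha^2+2b^2\},
\end{equation*}
where the first lower bound uses $\beta-\alpha\geq\delta$. By \eqref{eq:chord}, Lemma~\ref{lem:psi} and $a+b\geq2\sinh\alpha$, we have $\Lambda(q)\leq0.84\alpha^2\leq0.21H$. We claim that
\begin{equation}\label{eq:case2}
\mathcal C(v,q)+\mathcal C(1-v,\check q)\leq0.26\,sH.
\end{equation}

If $b\leq2a$, then also $\Lambda(\check q)\leq0.4b^2\leq0.21H$. The left-hand side of \eqref{eq:case2} is then at most $\{0.21+0.05s-0.3(1-s)\}H\leq0.26sH$.

If $b>2a$, we use $\delta\geq b/2$, $\alpha\leq a$ and $1-v\leq1-sb$. The left-hand side of \eqref{eq:case2} is at most
\begin{equation*}
s\big\{0.84a^2+0.4b^2(1-b)+0.05H-0.05b\big\}+(1-s)\big\{0.24\alpha^2-0.2b^2\big\}.
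\end{equation*}
The second brace is negative. The first is at most $0.26H$, because $0.4b^2(1-b)\leq0.2b^2+0.025b$ and $0.84a^2+0.2b^2\leq0.21H$. This proves \eqref{eq:case2}.

Now let $z=\alpha+\beta\leq2.4$ and $u=\log(1+\tanh(z/3))$. Then $su\leq2s\beta/3\leq\tau v$, so the bet $su$ is allowed. Using $\log(1\pm\tanh x)=\pm x-\log\cosh x$ and $\log\cosh x\leq x^2/2$, we get
\begin{equation*}
J(u)\geq e^{\alpha-\beta}\left(\frac z3\sinh z-\frac{z^2}{18}\cosh z\right),\qquad\mbox{while}\qquad H=2e^{\alpha-\beta}(\cosh z-1).
\end{equation*}
Consider
\begin{equation*}
f(z)=\frac z3\sinh z-\frac{z^2}{18}\cosh z-0.52(\cosh z-1)=\sum_{i\geq1}\Set{\frac{i(7-2i)}9-0.52}\frac{z^{2i}}{(2i)!}.
\end{equation*}
The coefficients are positive for $i=1,2$ and negative for $i\geq3$, so $f(z)/z^4$ is decreasing. Since $f(2.4)>0.22$, $f$ is positive on $(0,2.4]$. Hence $J(su)\geq sJ(u)\geq0.26sH$, and \eqref{eq:cell} follows from \eqref{eq:case2}.

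\paragraph{Case 3. $0.4\leq\alpha\leq2$.}
This is the only case that uses \eqref{eq:flat}. We have
\begin{equation*}
\Lambda(q)=1-\sqrt{2/\pi}-\int_0^2\{\Phi(x/2)-\tfrac12\}q(x)\,dx+\int_2^\infty\bar\Phi(x/2)q(x)\,dx.
\end{equation*}
On $[0,2]$ we use $q(x)\geq q(2)e^{-\alpha(2-x)}$. The weight $\Phi(x/2)-\frac12$ has total mass $M>0.368$ there, and the mean $d$ of $2-x$ under the normalized weight is less than $\tau$ (Appendix~\ref{app:numbers}). By Jensen's inequality, the first integral is at least $0.368\cdot2^{-\alpha}q(2)$.

The slope of $\log q$ is at most $\alpha$ on $[2,2+s\tau]$. By \eqref{eq:flat} it is at most $\tau/2<\alpha$ afterwards. Hence $q(x)\leq q(2)\,2^{s(\alpha-\tau/2)}e^{\tau(x-2)/2}$ for all $x\geq2$. Since
\begin{equation*}
Q:=\int_2^\infty\bar\Phi(x/2)e^{\tau(x-2)/2}dx<0.239,
\end{equation*}
we obtain $\Lambda(q)\leq q(2)A(s)$, where
\begin{equation*}
A(\sigma)=0.203e^{-2\alpha}-0.368\cdot2^{-\alpha}+0.239\cdot2^{\sigma(\alpha-\tau/2)}.
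\end{equation*}

We next choose the bet. Put $\bar s=\min\{1,1/\alpha\}$, $\bar\alpha=\min\{\alpha,0.9\}$ and $u=\tau\bar\alpha$. By \eqref{eq:range}, $s\leq\bar s$ and $(s/\bar s)u\leq\tau s\alpha\leq\tau v$. The bet $(s/\bar s)u$ is therefore allowed. We claim that $J(u)\geq q(2)B$, where
\begin{equation*}
B=\begin{cases}(\tau\bar\alpha-0.08)/2,&0.4\leq\alpha\leq1,\\0.29,&1<\alpha\leq2.\end{cases}
\end{equation*}
Indeed, $\beta\geq\alpha$ gives $2J(u)/q(2)\geq\tau\bar\alpha+e^{-4\alpha}\log(2-2^{\bar\alpha})$. For $\alpha>1$ this exceeds $0.623-2.02e^{-4}>0.58$. For $\alpha\leq1$, put $\mu=2^{\bar\alpha}-1$. Then
\begin{equation*}
-e^{-4\alpha}\log(1-\mu)\leq\rho(\mu):=\mu(1-\mu)^{-1/2}(1+\mu)^{-4/\tau}.
\end{equation*}
The derivative of $\rho$ has the sign of the convex quadratic $2-(8/\tau-1)\mu(1-\mu)$, which is negative at $\mu=2^{0.4}-1$. Thus the maximum of $\rho$ over $[2^{0.4}-1,2^{0.9}-1]$ is attained at an endpoint. Both endpoint values are below $0.08$, which proves the claim.

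By \eqref{eq:negative} and \eqref{eq:scale}, it remains to show that $\mathcal C(v,q)\leq(s/\bar s)q(2)B$. If $\Lambda(q)\leq0$, this follows from $B>0.05$. Otherwise $\mathcal C(v,q)\leq q(2)P(s)$, where
\begin{equation*}
P(\sigma)=A(\sigma)+0.05\,\sigma(1-e^{-2\alpha})-0.3(1-\sigma)\{1-(1+2\alpha)e^{-2\alpha}\}.
\end{equation*}
The function $P$ is convex, so it suffices to check that $P(0)\leq0$ and $P(\bar s)\leq B$.

The inequality $P(0)\leq0$ is equivalent to
\begin{equation*}
0.503+0.6\alpha\leq0.061e^{2\alpha}+0.368e^{(2-\tau)\alpha}.
\end{equation*}
At $\alpha=0.4$ the left-hand side is $0.743$ and the right-hand side exceeds $0.756$. For $\alpha\geq0.4$ the derivative of the right-hand side exceeds $1$. The inequality follows.

If $\alpha\leq1$, then $\bar s=1$ and
\begin{equation*}
P(1)\leq E(\alpha):=0.05+0.153e^{-2\alpha}-0.368\cdot2^{-\alpha}+0.188\cdot2^\alpha.
\end{equation*}
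On $[0.4,1]$ we have $E''\geq0.612e^{-2}-0.031\tau^2>0$, while $B$ is concave in $\alpha$. It is therefore enough to compare the two at the endpoints. At $\alpha=0.4$ we have $E<0.088$ and $B>0.098$. At $\alpha=1$ we have $E<0.263$ and $B>0.271$.

If $1<\alpha\leq2$, then $\bar s=1/\alpha\geq1/2$. We use the four bounds
\begin{gather*}
0.203e^{-2\alpha}\leq0.028\,\bar s,\qquad0.3\{1-(1+2\alpha)e^{-2\alpha}\}\geq0.178,\\
2^{-\alpha}\geq\bar s/2,\qquad0.478\cdot2^{-\bar s\tau/2}\leq0.478-0.102\,\bar s.
\end{gather*}
The first two hold because $\alpha e^{-2\alpha}$ and $(1+2\alpha)e^{-2\alpha}$ decrease on $[1,2]$. The last two follow from the convexity of the exponential function. Together they give $P(\bar s)\leq0.3-0.03\bar s\leq0.285<B$. This proves the lemma.\qed

\appendix
\section{Proofs of Auxiliary Results}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
First let $r\leq1/2$. Let $T_k$ consist of the indicators of $p=\lceil e^{k/r}\rceil$ disjoint blocks of length $k$. The probability that no block carries only plus signs is $(1-2^{-k})^p$. It tends to zero because $1/r>\log2$. Hence $R(T_k)\sim k\sim r\log p$, whereas
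\begin{equation*}
G(T_k)=\sqrt k\,\gamma_p\sim\sqrt{2k\log p}\sim\sqrt{2r}\,\log p.
\end{equation*}

Now let $r>1/2$. Take the set just constructed for the ratio $1/2$, and form its Cartesian product with $\{(0,\ldots,0),(1,\ldots,1)\}\subset\{0,1\}^l$. Both widths are additive under products. By \eqref{eq:kst}, both widths of the second factor equal $\sqrt{l/(2\pi)}+O(1)$. Choose $l$ so that this is asymptotic to $(r-\frac12)\log p$. The product has $2p$ points, and the two ratios tend to $r$ and $r+\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
Apply Theorem~\ref{thm:main} to $T=\{\pm(a_{ij})_{i\leq n}:j\leq p\}$, for which $|T|\leq2p$ and $D=2$. This gives the inequality.

For optimality, let $p=\lceil e^{2k}\rceil$ and $n=kp$, and split the coordinates into $p$ blocks of length $k$. Put $a_{ij}=1$ if $i$ lies in block $j$, and $a_{ij}=-1$ otherwise. For either kind of noise, let $S_j$ be the block sums, $S=\sum_jS_j$, $S^*=\max_jS_j$ and $S_*=\min_jS_j$. The $j$th weighted sum is $2S_j-S$, and
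\begin{equation*}
\max_j|2S_j-S|=(S^*-S_*)+|S-S^*-S_*|.
\end{equation*}
In the Gaussian case, $\Eb(S^*-S_*)=2\sqrt k\,\gamma_p\sim4k$. Also $\Eb|S^*+S_*|\leq2\sqrt k$, since $S^*$ and $S_*$ have opposite means and variances at most $k$. In the Rademacher case, $S^*-S_*\leq2k$ and $\Eb|S^*+S_*|\leq4k(1-2^{-k})^p=o(k)$. The two values of $\Eb|S|$ differ by at most one, by \eqref{eq:kst}. The expected maxima of the unnormalized sums therefore differ by at least $(2-o(1))k=(1-o(1))\log(2p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sudakov}]
Put $\omega=\gamma_N^2/(2\log N)\leq1$. The Sudakov--Fernique inequality, applied with independent $N(0,a^2/2)$ variables, gives $G(T)\geq a\sqrt{\omega\log N}$. Taking $\theta=\min\{1,G(T)/(D\log N)\}$ in \eqref{eq:theta}, we get
\begin{equation*}
R(T)\geq\frac12\min\Set{G(T),\frac{G(T)^2}{D\log N}}\geq\frac\omega2\min\Set{a\sqrt{\log N},\frac{a^2}D}.
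\end{equation*}
For the standard basis of $\Rb^N$ we have $a=\sqrt2$, $D=1$ and $R(T)\leq1$. Hence no prefactor above $1/2$ is valid once $\log N\geq2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
We may assume that $D>0$. Suppose first that $X$ takes finitely many values and has law $\pi$. Apply the Gibbs variational principle to the conditional law of $X$ given $g$, and then use \eqref{eq:soft}. This gives
\begin{equation*}
\frac2{\theta D}\Eb\ip{X,g}-I(X;g)\leq\Eb\log\sum_t\pi_te^{2\ip{t,g}/(\theta D)}\leq\frac2{\theta^2D}R(T).
\end{equation*}
Optimizing over $\theta$ proves the claim in this case. In general, round $X$ to a finite $\eta$-net of $T$. Rounding does not increase the mutual information, and it changes $\Eb\ip{X,g}$ by at most $\eta\sqrt n$. Now let $\eta\to0$.
\end{proof}

\section{Useful Lemmas}
\begin{lemma}\label{lem:convex}
For every convex Lipschitz function $f:\Rb\to\Rb$ and every $0<s\leq1$,
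\begin{equation*}
\Eb f(\sqrt s\,g_1)\leq s\,\Eb f(g_1)+(1-s)\{0.4\,\Eb f(\epsilon_1)+0.6f(0)\}.
\end{equation*}
\end{lemma}
\begin{proof}
Both sides are integrals against symmetric probability measures. It therefore suffices to treat $f(x)=(x-u)_+$ with $u\geq0$. Put $L(u)=\Eb(g_1-u)_+=\phi(u)-u\bar\Phi(u)$ and $r=1/\sqrt s\geq1$. The claim becomes
\begin{equation*}
rL(ru)-L(u)\leq0.2(r^2-1)(1-u)_+,
\end{equation*}
with equality at $r=1$. The derivative of the left-hand side in $r$ is $\phi(w)-2w\bar\Phi(w)$, where $w=ru\geq u$. It is enough to show that this is at most $0.4(1-w)_+$.

The Mills ratio $\bar\Phi(w)/\phi(w)$ is decreasing and is at least $w/(1+w^2)$ \citep{Gordon}. For $w\geq1$ this gives $\phi(w)-2w\bar\Phi(w)\leq0$. For $w\leq1$ the ratio is at least $1/2$, so $\phi(w)-2w\bar\Phi(w)\leq\phi(w)(1-w)\leq0.4(1-w)$.
\end{proof}

\begin{lemma}\label{lem:psi}
There is a positive function $\psi$ such that $\int_0^\infty k(x)(e^{\alpha x}-1)\,dx=\alpha^2\psi(\alpha)$ for all real $\alpha$. It satisfies $\psi(\alpha)\leq0.84$ for $\alpha\leq0.4$, and $\psi(-\beta)\leq0.4e^{-\beta}$ for $0\leq\beta\leq2$.
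\end{lemma}
\begin{proof}
For $x\geq0$, let
\begin{equation*}
\kappa(x)=\int_x^\infty(u-x)k(u)\,du=\frac12\big\{\Eb(2g_1-x)_+^2-\Eb(2\epsilon_1-x)_+^2\big\}.
\end{equation*}
Then $\kappa(0)=0$ and $\kappa>0$ on $[2,\infty)$. On $(0,2)$ we have $\kappa''=k<0$. Hence $\kappa\geq0$ everywhere. Taylor's formula and $\int_0^\infty xk(x)\,dx=\kappa(0)=0$ give the stated identity with $\psi(\alpha)=\int_0^\infty\kappa(x)e^{\alpha x}dx$. This function is positive, increasing and log-convex. Direct integration gives
\begin{equation}\label{eq:psi}
\alpha^2\psi(\alpha)=1-\sqrt{\frac2\pi}+\frac{e^{2\alpha^2}\Phi(2\alpha)-e^{2\alpha}/2}\alpha\quad(\alpha\neq0),\qquad\psi(0)=\frac{4\sqrt{2/\pi}-2}3.
\end{equation}
Thus $\psi(0.4)<0.84$, $\psi(0)<0.4$ and $\psi(-2)<0.4e^{-2}$. The first bound in the lemma follows by monotonicity and the second by log-convexity.
\end{proof}

\section{Numerical Values Used in Lemma~\ref{lem:cell}}\label{app:numbers}
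The proof uses only finitely many evaluations of elementary functions and of $\Phi$. Table~\ref{tab:numbers} lists the main ones. The values of $\psi$ come from \eqref{eq:psi}. Integration by parts gives the three constants of Case 3:
\begin{gather*}
M=2\{\Phi(1)-\tfrac12+\phi(1)-\phi(0)\},\qquad d=2-\frac{2\phi(1)}M,\\
Q=\frac2\tau\Set{\frac12e^{\tau^2/2}\bar\Phi(1-\tau)-\bar\Phi(1)}.
\end{gather*}

\begin{table}[htbp]
\centering
\caption{Values rounded to four decimal places, and the bounds used in the proof.}
\label{tab:numbers}
\begin{tabular}{lll@{\qquad\qquad}lll}
\toprule
Quantity & Value & Bound & Quantity & Value & Bound\\
\midrule
$\psi(0.4)$ & $0.8352$ & $<0.84$ & $f(2.4)$ & $0.2251$ & $>0.22$\\
$\psi(0)$ & $0.3972$ & $<0.4$ & $2^{-\tau/2}$ & $0.7864$ & $<0.7866$\\
$\psi(-2)$ & $0.0399$ & $<0.4e^{-2}$ & $-\log(2-2^{0.9})$ & $2.0104$ & $<2.02$\\
$1-\sqrt{2/\pi}$ & $0.2021$ & $<0.203$ & $\rho(2^{0.4}-1)$ & $0.0782$ & $<0.08$\\
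$M$ & $0.3687$ & $>0.368$ & $\rho(2^{0.9}-1)$ & $0.0647$ & $<0.08$\\
$d$ & $0.6876$ & $<\log2$ & $E(0.4)$ & $0.0879$ & $<0.088$\\
$Q$ & $0.2383$ & $<0.239$ & $E(1)$ & $0.2627$ & $<0.263$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem[Bednorz and Lata{\l}a(2014)]{BL}
W.~Bednorz and R.~Lata{\l}a.
On the boundedness of Bernoulli processes.
\emph{Annals of Mathematics}, 180:1167--1203, 2014.

\bibitem[Chang(2026)]{Chang}
W.~Chang.
Notes on constants for maxima of Rademacher averages.
arXiv:2606.30411, 2026.

\bibitem[Chatterjee(2005)]{Chatterjee}
S.~Chatterjee.
A simple invariance theorem.
arXiv:math/0508213, 2005.

\bibitem[Chernozhukov et~al.(2026)]{CCKK}
V.~Chernozhukov, D.~Chetverikov, K.~Kato, and Y.~Koike.
Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions.
arXiv:2611.21474, 2026.

\bibitem[Gordon(1941)]{Gordon}
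R.~D. Gordon.
Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument.
\emph{Annals of Mathematical Statistics}, 12:364--366, 1941.

\bibitem[Kelly(1956)]{Kelly}
J.~L. Kelly.
A new interpretation of information rate.
\emph{Bell System Technical Journal}, 35:917--926, 1956.

\bibitem[K{\"o}nig et~al.(1999)]{KST}
H.~K{\"o}nig, C.~Sch{\"u}tt, and N.~Tomczak-Jaegermann.
Projection constants of symmetric spaces and variants of Khintchine's inequality.
\emph{Journal f{\"u}r die reine und angewandte Mathematik}, 511:1--42, 1999.

\bibitem[Ledoux and Talagrand(1991)]{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[Liu and Zadik(2026)]{LZ}
J.~Liu and I.~Zadik.
A Bayesian proof of the Bernoulli theorem.
arXiv:2608.11031, 2026.

\bibitem[Lopes and Masini(2026)]{LM}
M.~E. Lopes and R.~Masini.
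High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance.
arXiv:2611.17923, 2026.

\bibitem[Pr{\'e}kopa(1973)]{Prekopa}
A.~Pr{\'e}kopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.

\bibitem[Sharma(2023)]{Sharma}
S.~Sharma.
Dimension-free comparison estimates for suprema of some canonical processes.
arXiv:2312.14308, 2023.

\bibitem[Talagrand(1993)]{Tal93}
M.~Talagrand.
Regularity of infinitely divisible processes.
\emph{Annals of Probability}, 21:362--432, 1993.

\bibitem[Talagrand(2002)]{Tal02}
M.~Talagrand.
Gaussian averages, Bernoulli averages, and Gibbs' measures.
\emph{Random Structures \& Algorithms}, 21:197--204, 2002.

\bibitem[Talagrand(2014)]{Tal14}
M.~Talagrand.
\emph{Upper and Lower Bounds for Stochastic Processes}.
Springer, 2014.

\end{thebibliography}
\end{document}
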